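# Asymptotically optimal sampling for pure adaptive search on separable problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure adaptive search (PAS) on the lattice $\{1,\dots,k\}^n$ can be run with any sampling distribution fixed in advance. We ask how many iterations the best distribution needs, for fixed $k$ and large $n$. For a random separable objective whose cost vectors are independent, identically distributed, log-concave and nondegenerate, we find the exact leading constant of the expected number. For weak PAS it is the entropy of one coordinate of the optimum. For strong PAS it is an integral determined by the law of one cost vector, and it can be smaller than the entropy by an arbitrarily large factor. We deduce that, against the worst separable objective, no distribution improves on the $n\log k$ iterations of uniform strong PAS by more than $o(n)$. Against the worst linear objective, the optimal number for strong PAS is $n\log 2+o(n)$ for every $k\ge2$.

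*Keywords:* Pure adaptive search; Sampling distribution; Records; Log-concavity; Lower bounds

## 1. Introduction

Pure adaptive search draws each new point from a given distribution, conditioned on improving the current objective value. It was first studied for continuous problems [10,13]. Zabinsky, Wood, Steel and Baritompa [14] introduced strong and weak versions for finite domains, and computed the expected number of iterations of each under an arbitrary sampling distribution. For uniform sampling on $\{1,\dots,k\}^n$ with distinct objective values, both need $n\log k+O(1)$ iterations.

Their formulas leave the distribution free, so it is natural to ask *which distribution is best, and whether any beats the uniform one*. We answer this to leading order for separable objectives, both in the worst case and on average for independent, identically distributed, nondegenerate log-concave costs. The two versions of PAS then behave differently. The optimal rate of weak PAS is the minimum of a family of integrals, while that of strong PAS is the integral of the minimum. The main difficulty is the lower bound for strong PAS. A very uneven distribution can imitate any ordering of the lattice, so all orderings must be treated at once.

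To our knowledge this question has not been studied. Extensions of PAS such as [4,12] analyze modified search processes. The closest work concerns two-objective problems, since the records of one objective along an ordering given by another are the Pareto optima. Beier and Vöcking [2] and Beier, Röglin and Vöcking [1] showed that the *worst* ordering of $\{0,1\}^n$ has $\Theta(n^2)$ expected records for a linear objective with independent uniform coefficients. Goyal and Rademacher [9] proved a lower bound of $n/2$ when both objectives are linear, with independent coefficients having symmetric densities. We determine the performance of the *best* ordering. In particular, when the coefficients of one objective are independent with a common symmetric log-concave density, we obtain the sharp lower bound $n\log2-o(n)$ over all orderings.

## 2. Analysis of optimal sampling

### 2.1. Terminology

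Fix $k\ge2$ and let $S=\{1,\dots,k\}^n$. We minimize a function $f$ on $S$. A *sampling distribution* $\mu$ gives positive mass to every point. PAS draws its first point from $\mu$. *Strong PAS* draws each later point from $\mu$ conditioned on a strictly smaller value, and *weak PAS* conditions on a smaller or equal value. Let $N_{\rm strong}(\mu,f)$ and $N_{\rm weak}(\mu,f)$ be the expected numbers of points drawn, up to and including the first optimal one.

Let $\pi_j$ be the $\mu$-probability of the $j$th smallest value of $f$, and put $p_j=\pi_1+\dots+\pi_j$. Then

$$
N_{\rm strong}=1+\sum_{j\ge2}\frac{\pi_j}{p_j}\ \le\ 1+\log\frac1{\pi_1}\ \le\ 1+\sum_{j\ge2}\frac{\pi_j}{p_{j-1}}=N_{\rm weak}. \tag{1}
$$

The equalities and the first inequality are Theorem 1 and Corollary 2 of [14]. The second inequality follows from $\log(p_j/p_{j-1})\le\pi_j/p_{j-1}$.

An objective is *separable* if $f(x)=\sum_{i=1}^n c_i(x_i)$. In our random model the cost vectors $c_1,\dots,c_n$ are independent copies of a vector $c=(c(1),\dots,c(k))$ satisfying the following assumption.

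**(A)** The vector $c$ has a log-concave density on some affine subspace of $\mathbb R^k$. It is nondegenerate, in the sense that no difference $c(a)-c(b)$ with $a\ne b$ is almost surely constant.

Independent normal, uniform or exponential entries satisfy (A). Under (A) all moments of $c$ are finite, and $f$ is almost surely injective. The distribution $\mu$ may depend on $n$ and on the law of $c$, but not on the realized costs.

A *list* is a finite sequence containing every point of $S$. An entry is a *record* if it comes first or is strictly better than all earlier entries. Write $R$ for the number of records. Deleting repeated points does not change $R$. We have

$$
\inf_\mu E\,N_{\rm strong}(\mu,f)=\min_{\text{lists}}E\,R. \tag{2}
$$

Indeed, strong PAS visits the records of a sequence of independent draws from $\mu$ [14, Section 2.1], and the order of first appearances in that sequence is a random list independent of $f$. Conversely, given a list $x^1,x^2,\dots$ without repeats, the distribution $\mu(x^j)\propto\delta^j$ produces this order with probability tending to one as $\delta\to0$.

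Put $g(a)=c(a)-\min_b c(b)$, and define $g_i$ from $c_i$ in the same way. The gap between $x$ and the optimum is

$$
D(x)=f(x)-\min f=\sum_i g_i(x_i).
$$

Let $q_a=P(g(a)=0)$ be the probability that symbol $a$ is optimal, and let $H=\sum_a q_a\log(1/q_a)$. For a probability vector $w$ on $\{1,\dots,k\}$ and $\beta\ge0$, define

$$
d_w(\beta)=E\,\frac{\sum_a w_a\,g(a)e^{-\beta g(a)}}{\sum_a w_a e^{-\beta g(a)}},\qquad d(\beta)=\min_w d_w(\beta). \tag{3}
$$

The function $d_w(\beta)$ is jointly continuous by dominated convergence. It is nonincreasing in $\beta$, because the derivative of the ratio is minus a variance. Hence $d$ is continuous and nonincreasing. Integration gives

$$
\int_0^\beta d_w(t)\,dt=-E\log\sum_a w_ae^{-\beta g(a)},\qquad \int_0^\infty d_w(t)\,dt=\sum_a q_a\log\frac1{w_a}. \tag{4}
$$

### 2.2. General analysis

**Theorem 1.** *For the random separable objective with costs satisfying* (A),

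(i) $\displaystyle\lim_{n\to\infty}\frac1n\inf_\mu E\,N_{\rm strong}(\mu,f)=\int_0^\infty\min_w d_w(\beta)\,d\beta=:\kappa$, *and*

(ii) $\displaystyle\lim_{n\to\infty}\frac1n\inf_\mu E\,N_{\rm weak}(\mu,f)=\min_w\int_0^\infty d_w(\beta)\,d\beta=H$.

**Proof.** Steps 1–3 give the lower bound in (i). The idea is that entries which improve by large amounts rarely come close to the current record value, whereas any fixed set that reaches a small gap must have many points close to its best value. Step 4 gives the upper bound in (i), and Step 5 proves (ii). We write $U^\pm=\max(\pm U,0)$.

*Step 1. Large improvements imply few near misses.* Let $U$ be an integrable concave function of $(c_1,\dots,c_n)$ with $P(U>0)>0$, and put $b=P(U>0)/EU^+$. We claim that

$$
E\,e^{-\gamma U^-}\le\frac{\gamma}{\gamma-b}\,P(U>0)\qquad\text{for }\gamma>b. \tag{5}
$$

By Prékopa's theorem [11], a law with a log-concave density satisfies $P(tA+(1-t)B)\ge P(A)^tP(B)^{1-t}$ for convex $A,B$ and $0<t<1$. Apply this to the joint law of the costs and the sets $\{U>u\}$. Since $U$ is concave, it shows that $v(u)=P(U>u)$ is log-concave.

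Fix $u>0$ and write $v(-u)=v(0)e^{\lambda u}$ with $\lambda\ge0$. Log-concavity gives $v(t)\le v(0)e^{-\lambda t}$ for $t\ge0$. Integrating gives $\lambda EU^+\le v(0)$, that is, $\lambda\le b$. Therefore

$$
E\,e^{-\gamma U^-}=\int_0^\infty\gamma e^{-\gamma u}v(-u)\,du\le v(0)\int_0^\infty\gamma e^{-(\gamma-b)u}\,du,
$$

which is (5).

*Step 2. An estimate for all nested sets.* Let $A_1\subseteq A_2\subseteq\cdots\subseteq A_L$ be nonempty deterministic subsets of $S$, and put

$$
Y_j(t)=\log\sum_{x\in A_j}e^{-tD(x)}.
$$

Fix $0<\gamma<\gamma'$. We claim that for every random index $J$, even one depending on the costs,

$$
E\,[Y_J(\gamma)-Y_J(\gamma')]\ge(\gamma'-\gamma)\,n\,d(\gamma')-O(n^{2/3}). \tag{6}
$$

The implied constant depends only on $\gamma$, $\gamma'$ and the law of $c$. The estimate is in the spirit of the multiple-peak results for Gaussian fields [5,7]. Its proof begins by conditioning on all cost vectors but one, as in the cavity method of statistical physics.

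For deterministic $j$, the quantity $-Y_j'(t)$ is the mean of $\sum_i g_i(x_i)$ when $x\in A_j$ has weight proportional to $e^{-tD(x)}$. The mean of $g_i(x_i)$ is the ratio in (3), with $g=g_i$, $\beta=t$ and

$$
w_a\propto\sum_{x\in A_j:\ x_i=a}\exp\Big(-t\sum_{l\ne i}g_l(x_l)\Big).
$$

This $w$ is independent of $c_i$, so the ratio has expectation at least $d(t)$. Summing over $i$ and integrating over $t$ gives

$$
EY_j(\gamma)-EY_j(\gamma')\ge(\gamma'-\gamma)\,n\,d(\gamma')\qquad\text{for every }j.
$$

It remains to show that $E\max_j|Y_j(t)-EY_j(t)|=O(n^{2/3})$ for fixed $t$.

The Efron–Stein inequality [3, Theorem 3.1] bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. Resampling $c_i$ changes $Y_j$ by at most $t\max_a|g_i(a)-g_i'(a)|$. Hence $\operatorname{Var}Y_j=O(n)$, uniformly in $A_j$.

The means $EY_j$ lie in $[-tnE\max_a g(a),\,n\log k]$. Cover this range by $O(n^{1/3})$ disjoint intervals of length $n^{2/3}$, and group the indices $j$ by the interval containing $EY_j$. Let $j^-$ and $j^+$ be the first and last indices in the group of $j$. Since $Y_j$ is nondecreasing in $j$,

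$$
Y_{j^-}-EY_{j^-}-n^{2/3}\le Y_j-EY_j\le Y_{j^+}-EY_{j^+}+n^{2/3}.
$$

There are $O(n^{1/3})$ first and last indices. Their expected largest absolute deviation is at most the square root of the sum of their variances, which is $O(n^{2/3})$. This proves (6).

*Step 3. The lower bound in* (i). For each $n$ take a list attaining the minimum in (2). By (1) with uniform $\mu$, it has $ER\le1+n\log k$. Delete the entries that are almost surely not records, which almost surely changes no record. Call the remaining sequence $x^1,\dots,x^L$. For $j\ge2$ put

$$
U_j=\min_{l<j}f(x^l)-f(x^j),\qquad b_j=\frac{P(U_j>0)}{EU_j^+}.
$$

Each $U_j$ is a concave function of the costs, and $1/b_j$ is the mean improvement made by $x^j$ given that it is a record. Beier and Vöcking [2] bounded such means from below to obtain upper bounds on $ER$. We need the opposite direction. Define

$$
F(\beta)=\sum_{j:\ b_j>\beta}EU_j^+,\qquad\text{so that}\qquad\int_0^\infty F(\beta)\,d\beta=\sum_{j\ge2}P(U_j>0)=ER-1. \tag{7}
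$$

Fix $0<\beta<\gamma<\gamma'$. Let $T=\{1\}\cup\{j\ge2:b_j\le\beta\}$ and $A_j=\{x^l:l\in T,\ l\le j\}$. These sets are deterministic. Let $J$ be the last index in $T$ at which a record occurs. All later records have indices outside $T$, and their improvements add up to $D(x^J)$. Hence

$$
E\,D(x^J)\le F(\beta). \tag{8}
$$

Since $x^J\in A_J$, we have $Y_J(\gamma')\ge-\gamma'D(x^J)$. Since $x^J$ is a record, $D(x^1)\ge D(x^J)$ and $D(x^l)\ge D(x^J)+U_l^-$ for $2\le l\le J$. Thus

$$
Y_J(\gamma)\le-\gamma D(x^J)+\log V,\qquad V=1+\sum_{l\in T,\ l\ge2}e^{-\gamma U_l^-}.
$$

By (5), $EV\le\frac{\gamma}{\gamma-\beta}ER=O(n)$. Jensen's inequality and (8) now give

$$
E\,[Y_J(\gamma)-Y_J(\gamma')]\le(\gamma'-\gamma)F(\beta)+O(\log n).
$$

Comparison with (6) shows that $\liminf_n F(\beta)/n\ge d(\gamma')$. Letting $\gamma'\downarrow\beta$, we obtain $\liminf_nF(\beta)/n\ge d(\beta)$ for every $\beta>0$. Fatou's lemma applied to (7) yields $\liminf_n ER/n\ge\kappa$.

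*Step 4. The upper bound in* (i). We build a list from independent random blocks, whose sizes come from the random coding argument of rate-distortion theory (see [6]). Fix $\eta>0$ and an integer $m\ge1$. For $l=0,\dots,m$, put $\beta_l=l\eta$ and $d_l=d(\beta_l)$. Choose $w^l$ attaining the minimum in (3) at $\beta_l$, and let $W_l$ be the product measure on $S$ with marginals $w^l$. Set

$$
Z_l=\sum_xW_l(x)e^{-\beta_lD(x)},\qquad\phi_l=\frac1nE\log Z_l,\qquad r_l=-\phi_l-\beta_ld_l.
$$

By (4) and monotonicity, $r_l\ge0$. Block $l$ consists of $K_l=\lceil\exp(nr_l+n^{3/4})\rceil$ independent draws from $W_l$. The list consists of blocks $0,\dots,m$, followed by a uniformly random ordering of $S$.

Let $Q_l(x)=W_l(x)e^{-\beta_lD(x)}/Z_l$ and $B_l=\{x:|D(x)-nd_l|\le n^{2/3}\}$. Call the costs *typical* if, for every $l$,

$$
|\log Z_l-n\phi_l|\le n^{2/3}\qquad\text{and}\qquad Q_l(B_l)\ge\tfrac12.
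$$

The variable $\log Z_l$ is a sum of $n$ independent, identically distributed terms of finite variance. So is $D(X)$, with mean $nd_l$, when we first draw the costs and then draw $X$ from $Q_l$. By the inequalities of Chebyshev and Markov, the costs are typical with probability $1-o(1)$. For typical costs,

$$
W_l(B_l)\ge\tfrac12Z_l\,e^{\beta_l(nd_l-n^{2/3})}\ge\exp\big(-nr_l-O(n^{2/3})\big),
$$

so block $l$ meets $B_l$ with probability $1-o(1)$.

Condition on the costs and on the blocks preceding a given block. Suppose that $M$ entries of the given block beat all the preceding blocks. These entries come in exchangeable order, so the $j$th is a record with probability at most $1/j$. By Jensen's inequality, the block contributes at most $1+\log(1+\bar M)$ expected records, where $\bar M$ is the conditional mean of $M$. The same holds for the final ordering. This bound is always $O(n)$, so conditioning events of total probability $o(1)$ contribute $o(n)$.

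Block $0$ contributes $O(n^{3/4})$, since $r_0=0$. Let $l\ge1$. If the costs are typical and block $l-1$ meets $B_{l-1}$, then Markov's inequality gives, for block $l$,

$$
\bar M\le K_lZ_l\,e^{\beta_l(nd_{l-1}+n^{2/3})}\le\exp\big(n\beta_l(d_{l-1}-d_l)+o(n)\big).
$$

If block $m$ meets $B_m$, then for the final ordering

$$
\bar M\le e^{\beta_m(nd_m+n^{2/3})}\sum_xe^{-\beta_mD(x)},
$$

and the right side is at least one. Now

$$
\sum_{l=1}^m\beta_l(d_{l-1}-d_l)+\beta_md_m=\eta\sum_{l=0}^{m-1}d_l\le\kappa+\eta\,d(0).
$$

Adding the contributions therefore gives

$$
\frac{ER}{n}\le\kappa+\eta\,d(0)+E\log\sum_ae^{-m\eta\,g(a)}+o(1).
$$

Some realization of the list does at least as well as this average. Exactly one $g(a)$ vanishes almost surely, so the third term tends to zero as $m\to\infty$. Letting $n\to\infty$, then $m\to\infty$, then $\eta\to0$, and using (2), completes the proof of (i).

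*Step 5. Weak PAS.* By (4) and Gibbs' inequality, $\min_w\int_0^\infty d_w=H$. The optimum $x^*$ has independent coordinates with law $q$. So (1) and Gibbs' inequality give, for every $\mu$,

$$
E\,N_{\rm weak}\ge1+E\log\frac1{\mu(x^*)}\ge1+nH.
$$

For the upper bound, let $\mu$ be the product measure with marginals $w$, where $\omega=\min_aw_a>0$. For $x\ne x^*$ put $h(x)=\mu(x)/\mu\{f<f(x)\}$. Then

$$
N_{\rm weak}=1+\sum_{x\ne x^*}h(x),\qquad\sum_{x\ne x^*}\log(1+h(x))=\log\frac1{\mu(x^*)}.
$$

Fix an integer $s\ge1$, and suppose that $x$ differs from $x^*$ in more than $s$ coordinates. Correcting any one of them gives a better point of mass at least $\omega\mu(x)$, so $h(x)\le1/(s\omega)$. As in [14, Corollary 3], we then use

$$
h\le(1+h)\log(1+h)\le\Big(1+\frac1{s\omega}\Big)\log(1+h).
$$

At most $(nk)^s$ points remain, including $x^*$, and their masses differ by factors of at most $\omega^{-2s}$. For $j\ge2$, the $j$th best of them has $h\le\omega^{-2s}/(j-1)$. Together they contribute $O(\log n)$. Hence

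$$
E\,N_{\rm weak}\le\Big(1+\frac1{s\omega}\Big)\,n\sum_aq_a\log\frac1{w_a}+O(\log n).
$$

Divide by $n$, and let $n\to\infty$, then $s\to\infty$, then $w\to q$. □

## 3. Bounds on optimal performance

### 3.1. General bounds

By (4), $\kappa\le H$, with equality exactly when $w=q$ attains the minimum in (3) for every $\beta$. This fails as soon as two symbols that can be optimal have different mean costs.

**Corollary 2.** *Under* (A), *if $Ec(a)>\min_bEc(b)$ for some $a$ with $q_a>0$, then $\kappa<H$.*

**Proof.** We have $d(0)=\min_bEg(b)<\sum_aq_aEg(a)=d_q(0)$. Both functions are continuous, and $d\le d_q$. □

Under uniform sampling of an injective objective, the expected iteration counts of the two versions differ by less than one [14, Corollary 6]. With optimal sampling, even their ratio is unbounded.

**Corollary 3.** *For $k=2$ and every $\theta>0$, there is a cost vector satisfying* (A) *with $\kappa>0$ and $H/\kappa\ge3\theta/10$.*

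**Proof.** Let $c=(0,\xi)$, where $\xi$ has density $e^{t-\theta}$ on $t<\theta$. Then $q_2=e^{-\theta}$, so $H\ge\theta e^{-\theta}$. Also $d(0)=\min(E\xi^-,E\xi^+)>0$, so $\kappa>0$.

The choice $w=(1,0)$ gives $d(\beta)\le E\xi^-=e^{-\theta}$. For $\beta>1$, the choice $w=(\frac12,\frac12)$ gives

$$
d(\beta)\le E\,|\xi|e^{-\beta|\xi|}\le e^{-\theta}\big[(\beta-1)^{-2}+(\beta+1)^{-2}\big].
$$

Using the first bound on $[0,2]$ and the second on $[2,\infty)$ gives $\kappa\le\frac{10}3e^{-\theta}$. □

### 3.2. Linear and convex objectives

For a class $\mathcal F$ of objectives on $S$, the best worst-case performance of strong PAS is

$$
N^*(\mathcal F)=\inf_\mu\sup_{f\in\mathcal F}N_{\rm strong}(\mu,f).
$$

If the random objective of Theorem 1 lies in $\mathcal F$ up to an additive constant, then $N^*(\mathcal F)\ge\kappa n-o(n)$. For linear objectives, this shows that it is asymptotically best to sample the corners of the lattice uniformly.

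**Corollary 4.** *For fixed $k\ge2$ and the class $\mathcal F$ of linear objectives, $N^*(\mathcal F)=n\log2+o(n)$.*

**Proof.** Every linear objective has an optimum in $\{1,k\}^n$. Letting $\mu$ approach the uniform distribution on this set gives $N^*(\mathcal F)\le1+n\log2$, by (1).

For the lower bound take $c(a)=\xi\alpha_a$, where $\xi$ is standard normal and $\alpha_a=(2a-k-1)/(k-1)\in[-1,1]$. Let $u(t)$ be the mean of $\alpha_a$ under weights proportional to $w_ae^{t\alpha_a}$. Averaging over the sign of $\xi$ gives

$$
d_w(\beta)=E\,|\xi|\Big(1-\frac{u(\beta|\xi|)-u(-\beta|\xi|)}2\Big).
$$

The derivative $u'$ is a variance, so $0\le u'\le1-u^2$. Thus either $u$ is constant or $\operatorname{artanh}u$ is increasing and 1-Lipschitz. Since $\tanh y-\tanh z\le2\tanh\frac{y-z}2$ for $y\ge z$, we obtain $u(t)-u(-t)\le2\tanh t$ for $t\ge0$. Equality holds for $w=q=(\frac12,0,\dots,0,\frac12)$. Hence $\kappa=H=\log2$. □

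The factor $\log k$ returns for the simplest convex quadratics.

**Corollary 5.** *For fixed $k\ge2$ and the class $\mathcal F$ of objectives $\|x-z\|^2$ with $z\in[\frac12,k+\frac12]^n$, we have $N^*(\mathcal F)\ge n(\log k-1)$ for all large $n$.*

**Proof.** Take $c(a)=a^2-2a\zeta$, where $\zeta$ has the log-concave density

$$
\rho(t)=\frac2k\sin^2\frac{\pi(t-1/2)}k,\qquad\tfrac12\le t\le k+\tfrac12.
$$

Then $\int(\rho')^2/\rho=4\pi^2/k^2$. The integer translates of $\rho$ sum to one, so $\zeta$ is uniform modulo one and $E\min_a(a-\zeta)^2=1/12$.

Fix $w$ and $\beta>0$. Let $u(t)$ be the mean of $a$ under weights proportional to $w_ae^{-\beta(a-t)^2}$. The corresponding variance is $u'(t)/(2\beta)$. Put $\sigma^2=E(u(\zeta)-\zeta)^2$. As in the proof of the van Trees inequality [8], integration by parts and the Cauchy–Schwarz inequality give

$$
E\,u'(\zeta)-1=-\int(u(t)-t)\rho'(t)\,dt\ge-\frac{2\pi\sigma}k.
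$$

Hence

$$
d_w(\beta)=\frac{E\,u'(\zeta)}{2\beta}+\sigma^2-\frac1{12}\ \ge\ \frac1{2\beta}-\frac{\pi^2}{4k^2\beta^2}-\frac1{12}.
$$

Integrating over $\pi^2/(2k^2)\le\beta\le6$ gives $\kappa\ge\frac12\log(12k^2/\pi^2)-1>\log k-1$. □

### 3.3. Optimality of uniform sampling

By (1), uniform strong PAS needs at most $1+n\log k$ expected iterations on every objective. For separable objectives, the leading term cannot be improved.

**Corollary 6.** *If $c$ satisfies* (A) *and has exchangeable entries, then $\kappa=\log k$. Consequently, for fixed $k\ge2$ and the class $\mathcal F$ of separable objectives, $N^*(\mathcal F)=n\log k+o(n)$.*

**Proof.** Fix $w$ and $\beta>0$. By exchangeability, $d_w(\beta)$ is unchanged if the entries of $w$ are permuted uniformly at random, independently of $c$. Condition on $c$, and put

$$
y_a=e^{-\beta g(a)},\qquad Z=\sum_aw_ay_a,\qquad\tau_a=E\,\frac{w_a}{Z},
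$$

where the expectation is over the permutation. Let $Z'$ be obtained from $Z$ by exchanging $w_a$ and $w_b$. Then

$$
2(\tau_a-\tau_b)=E\Big[(w_a-w_b)\Big(\frac1Z-\frac1{Z'}\Big)\Big]=-(y_a-y_b)\,E\,\frac{(w_a-w_b)^2}{ZZ'}.
$$

So $\tau_a$ and $g(a)$ are similarly ordered. Since $\sum_ay_a\tau_a=1$, Chebyshev's sum inequality with weights $y_a$ gives

$$
\sum_ay_a\tau_a\,g(a)\ge\frac{\sum_ay_a\,g(a)}{\sum_ay_a}.
$$

Averaging over $c$ shows that the uniform vector attains the minimum in (3). By (4), $\kappa=\log k$. Independent standard normal entries give the second assertion. □

For $k=2$, take $c=(-\xi,\xi)$, where $\xi$ has a symmetric log-concave density. Corollary 6 and (2) then give the bound on Pareto optima stated in the introduction.

It is essential that the sampling distribution is fixed. If it may change during the run, the optimal constant is strictly smaller. For $k=2$ it drops from $\log2$ to $\frac12$.

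**Proposition 7.** *Suppose that before each iteration strong PAS may choose a new sampling distribution, as a function of the points visited so far (but not their values). The infimum over such rules of the worst expected number of iterations on separable objectives is $1+n\sum_{r=2}^k1/r$.*

**Proof.** Start at a uniform point, and then sample uniformly among the points differing from the current one in a single coordinate. On a separable objective, each coordinate performs uniform strong PAS on $k$ symbols. It therefore changes at most $\sum_{r=2}^k1/r$ times on average. Mixing in a vanishing multiple of the uniform distribution on $S$ makes the distributions positive, and gives the upper bound.

For the lower bound let $f(x)=\sum_ik^{n-i}\sigma_i(x_i)$, where the $\sigma_i$ are independent uniform permutations of $\{1,\dots,k\}$. Implement each iteration by rejection sampling, and continue drawing after the optimum is reached. A draw different from the current point is accepted or rejected by comparing two symbols, in the first coordinate where the points differ.

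Fix $i$ and $r\ge2$. Condition on everything about the permutations except the relative order of the $r$ best symbols in coordinate $i$. Almost surely two of these symbols are eventually compared, and until then the run does not depend on their relative order. At the first such comparison, the current symbol therefore has rank $r$ with probability $1/r$. In that case the draw is accepted, and we get an iteration whose first changed coordinate is $i$ and which leaves the symbol of rank $r$ there. Different pairs $(i,r)$ give different iterations. Summing over the pairs and counting the initial point completes the proof. □

## 4. Summary

For fixed $k$ and random separable objectives satisfying (A), the best sampling distribution gives $\kappa n+o(n)$ expected iterations for strong PAS and $Hn+o(n)$ for weak PAS. Product distributions suffice for weak PAS. Strong PAS can do better by working through a succession of finite samples, each suited to one range of objective values. For exchangeable costs this advantage disappears, and uniform sampling is asymptotically optimal for strong PAS against the worst separable objective.

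These results count iterations and do not address the cost of carrying them out. Apart from ensuring finite moments and distinct values, log-concavity enters the proof of Theorem 1 only in Step 1. We do not know whether part (i) holds for every cost density with finite variance.
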